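# Global Stability of Smoothed Positive Semidefinite Matrix Completion, Uniformly over Bounded-Multiplicity Patterns with One Spare Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an $n\times n$ matrix $A=CC^T$ of rank $r\ge2$ from noisy principal submatrices that cover its diagonal. The entries of $C$ are independent and bounded, with bounded densities. We consider patterns that are generically locally completable at rank $r+1$ and use each index in boundedly many submatrices. For fixed $r$, we prove that with high probability every positive semidefinite matrix of rank at most $r$ that is within $\epsilon$ of $A$ on the pattern is within $n^{O(\log n)}\epsilon$ of $A$ everywhere. One event gives this for all $\epsilon$ and all such patterns, including patterns chosen after seeing $A$. The same holds for all sequentially overlapping patterns of Bishop and Yu, with no bound on how often an index is used. For $r\ge3$ the order of the exponent in this uniform bound is optimal, and replacing the spare rank by unique recoverability allows exponential amplification. The guarantee concerns any low-rank fit to the data; we do not give an efficient method for finding one.

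## 1 Introduction

A covariance or kernel matrix is often seen only through some of its principal submatrices. In neuroscience, for instance, each recording session reveals the covariances within one group of neurons. If the full matrix is symmetric positive semidefinite (SPSD) of low rank $r$, the overlaps between sessions can determine the remaining entries.

Bishop and Yu [1] showed how to recover the matrix when the submatrices can be ordered so that each has an overlap of rank $r$ with its predecessors. Their error bound under noise grows exponentially with the number of submatrices. Rigidity theory identifies many more patterns that determine a generic matrix [2, 3], but uniqueness alone does not say how accurate the data must be.

A satisfactory guarantee has to overcome two further difficulties. It must be *global*, because a distant matrix might fit the observations almost exactly, and no bound on a derivative excludes this. It should also be *uniform* over patterns, because the choice of what to record, or which sessions to discard, can depend on the matrix itself.

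We obtain both properties from one spare rank: the pattern should determine a generic matrix of rank $r+1$ up to finitely many possibilities. The patterns of [1] always meet this requirement.

**Contributions.** Our results concern matrices with a randomly perturbed factor, and fixed $r\ge2$.

1. We prove a global, uniform error bound that is linear in the noise, with a quasi-polynomial constant. It covers all patterns with a spare rank and bounded multiplicity, and all sequential patterns.
2. We deduce stable recovery when some submatrices are arbitrarily corrupted, provided the pattern has enough redundancy.
3. For $r\ge3$, we show that the order of the exponent is optimal and that unique recoverability cannot replace the spare rank.

### 1.1 Related Work

The closest qualitative result is Jordán's theorem that a graph generically rigid in $\mathbb R^{d+1}$ is generically globally rigid in $\mathbb R^d$ [4]. It rests on Tanigawa's vertex removal lemma [5]: if deleting a vertex leaves finitely many realizations, the generic position of that vertex rules out those that distort its neighborhood. We make this idea quantitative and apply it to a constant fraction of the vertices at once.

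Arias-Castro and Vishwanath [6] bound the error of sequential lateration and stress minimization on lateration graphs. Their constant is exponential in the number of steps. Anderson et al. [7] prove stability for generically globally rigid planar networks, with a constant depending on the instance. Breiding et al. [8] study first-order condition numbers of algebraic recovery problems. Statistical analyses of sequential alignment appear in [9, 10]. Deterministic guarantees such as [11] use a spectral gap of the pattern and incoherence of the matrix, and we assume neither.

Our probability model is the bounded-density form of smoothed analysis [12, 13]. Unlike the bound in [1], ours therefore excludes a small set of matrices.

## 2 Preliminaries

### 2.1 Sampling Patterns and the Matrix Model

Throughout, $n>r\ge2$. A *pattern* is a set $\Omega=\bigcup_{l=1}^k\rho_l\times\rho_l$, where the nonempty *blocks* $\rho_l$ cover $[n]$. We identify it with the graph in which each block is a clique. The *entries* of a graph are its edges together with the diagonal positions of its vertices.

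For $X,U\in\mathbb R^{m\times d}$, let $\Phi(X,U)=XU^T+UX^T$, the derivative of $XX^T$ in direction $U$. For a graph $H$ on the rows, let $J_H(X)$ be the linear map taking $U$ to the restriction of $\Phi(X,U)$ to the entries of $H$.

Call $H$ *$d$-rigid* if, for generic $X\in\mathbb R^{m\times d}$, the equation $J_H(X)U=0$ implies $\Phi(X,U)=0$. This is generic local completability at rank $d$ [2]. It is equivalent to generic rigidity in $\mathbb R^{d-1}$ [3], and it can be tested by one rank computation at a random point.

We use the following assumptions.

> **(B1)** The blocks can be ordered so that each one after the first shares at least $r$ indices with the union of its predecessors.
>
> **(B2)** $\Omega$ is $(r+1)$-rigid.
>
> **(B3)** Each index lies in at most $\Delta$ blocks.
>
> **(B4)** $A=CC^T$, where the entries of $C\in\mathbb R^{n\times r}$ are independent, lie in $[-1,1]$, and have densities at most $1/\sigma$, with $0<\sigma\le1$.

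The patterns satisfying B1 are those satisfying A1–A3 in [1]. Assumption B3 places no limit on block sizes. Assumption B4 allows an arbitrary bounded factor with a small independent perturbation of each entry.

### 2.2 Additional Notation

The rows of $C,X,U,Y$ are written as column vectors $c_i,x_i,u_i,y_i$, and $C_I$ consists of the rows indexed by $I$. We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for spectral norm, and $s_{\min}$ for the least singular value. The largest absolute entry of $M$ is $\|M\|_\infty$, and the largest among the entries of $H$ is $\|M\|_H$. The neighborhood of $v$ is $N(v)$, and $N[v]=N(v)\cup\{v\}$. Constants in $O(\cdot)$ are absolute from here on, unless a subscript says otherwise.

A *lateration graph* has an ordering in which the first $r$ vertices form a clique and each later vertex $w$ has a set $B(w)$ of exactly $r$ earlier neighbors. We use three standard facts.

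**(F1)** If $X$ has full rank and $\Phi(X,U)=0$, then $u_i=Rx_i$ for one skew-symmetric $R$. Thus for $m\ge d$, the map $\Phi(X,\cdot)$ has generic and maximum rank $p_d(m)=dm-\binom d2$. A graph is $d$-rigid exactly when $J_H$ has a minor of this order that is not identically zero.

**(F2)** Lateration graphs are $(r+1)$-rigid. Indeed, subtract a motion $u_i=Rx_i$ to make $U$ vanish on the first $r$ vertices. Each later $u_w$ is then orthogonal to $r+1$ independent vectors.

**(F3)** An $(r+1)$-rigid graph on at least $r+1$ vertices is connected and has minimum degree at least $r$.

Listing indices by their first block shows that a pattern satisfying B1 contains a spanning lateration graph. Hence B1 implies B2.

## 3 The Estimator

The data consist of a matrix $\tilde A_l$ for each block. We suppose that $\|\tilde A_l-A(\rho_l,\rho_l)\|_\infty\le\epsilon$ for all but at most $t$ blocks. The ordinary noisy problem has $t=0$.

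The estimator returns any SPSD matrix $\hat A$ of rank at most $r$ satisfying
$$\|\tilde A_l-\hat A(\rho_l,\rho_l)\|_\infty\le\epsilon\quad\text{for all but at most } t \text{ blocks}.\tag{1}$$
Such a matrix exists, since $A$ qualifies. Finding one is a nonconvex problem, but (1) is easy to check for a candidate produced by any method.

## 4 The Noiseless Case

By [4, 5], B2 implies that a generic $A$ is determined by its observed entries. That argument deletes one vertex at a time, so a fixed loss of accuracy per deletion would accumulate exponentially. Our first theorem permits many simultaneous deletions.

**Theorem 1.** *Let $H$ be $(r+1)$-rigid, with at least $r+1$ vertices and maximum degree at most $D$. Its vertices can be partitioned into at most $(D+2)^{r+2}$ independent sets such that $H-S$ is $r$-rigid whenever $S$ is a nonempty subset of one of them.*

The proof finds an infinitesimally rigid realization on a small grid, where many vertices must coincide. It then projects from their common position, as in Whiteley's coning construction [14].

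## 5 The Noisy Case

**Theorem 2.** *Assume B4 and let $0<\gamma<1$. Let $\mathcal P$ be either*

*(i) the class of patterns satisfying B2 and B3, or*

*(ii) the class of patterns satisfying B1.*

*With probability at least $1-\gamma$, every $\Omega\in\mathcal P$ and every SPSD matrix $\hat A$ of rank at most $r$ satisfy*
$$\|\hat A-A\|_\infty\le K\,\|\hat A-A\|_\Omega,\qquad K=\Big(\frac n{\sigma\gamma}\Big)^{c\log n}.\tag{2}$$
*Here $c=(2r\Delta)^{O(r)}$ in case (i), and $c=O(r^9)$ in case (ii).*

For fixed $r,\Delta$ and inverse polynomial $\sigma,\gamma$, completion therefore loses $O(\log^2n)$ bits of accuracy. A bound exponential in $k$ allows a loss proportional to $k$, which can be of order $n$.

Case (i) reaches well beyond sequential overlap. By Villányi's theorem that $d(d+1)$-connected graphs are rigid in $\mathbb R^d$ [15], it includes every $r(r+1)$-connected pattern satisfying B3, even one without triangles.

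The proof is in the appendix, and its idea is as follows. After deleting a set $S$ supplied by Theorem 1, there are on average only exponentially many approximate realizations of the remaining graph, counted at the resolution of the noise. Each row in $S$ gives an independent test, which a realization with a distorted neighborhood is unlikely to pass. Passing many tests is so unlikely that we can take a union bound over both realizations and graphs. Most neighborhoods are therefore accurate, and they let us merge a constant fraction of the blocks. After logarithmically many rounds, one block remains.

**Corollary 3.** *Suppose that, whichever $2t$ or fewer blocks are deleted, the remaining entries contain a pattern in $\mathcal P$. On the event of Theorem 2, every solution of (1) satisfies $\|\hat A-A\|_\infty\le2K\epsilon$.*

*Proof.* Delete the blocks on which $A$ or $\hat A$ misses the data by more than $\epsilon$, and apply (2). $\square$

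Uniformity is what makes this argument valid, since the deleted blocks depend on $A$ and on the noise.

## 6 Lower Bounds

**Theorem 4.** *Fix $r\ge3$, and let the entries of $C$ be independent and uniform on $[-1,1]$. There is $c_r>0$ such that the following hold with probability tending to one as $n\to\infty$.*

*(a) Some pattern satisfying B1, B2 and B3 with $\Delta=2$ admits an SPSD $\hat A$ of rank at most $r$ with*
$$\|\hat A-A\|_\infty>n^{c_r\log n}\|\hat A-A\|_\Omega.$$

*(b) Some pattern satisfying B3 with $\Delta=r$ determines $A$ uniquely among SPSD matrices of rank at most $r$, yet admits such a matrix $\hat A$ with*
$$\|\hat A-A\|_\infty>e^{c_rn}\|\hat A-A\|_\Omega.$$

These patterns depend on $C$, as Theorem 2 allows. For this distribution and fixed $r\ge3$ and $\Delta\ge2$, the worst amplification over either class is thus $n^{\Theta(\log n)}$.

## 7 Discussion

For bounded-multiplicity patterns, a rank computation at rank $r+1$ guarantees global stability for most matrices of rank $r$. For the patterns of [1], exponential error growth is not intrinsic to the completion problem once the factor is randomly perturbed.

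The constants in our exponent are large, so the result describes a growth rate and is not a practical error estimate. We leave open whether B3 can be removed from case (i), and for which patterns (1) can be solved efficiently.

## References

[1] W. E. Bishop and B. M. Yu. Deterministic symmetric positive semidefinite matrix completion. *NIPS*, 2014.

[2] A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.*, 2010.

[3] B. Jackson, T. Jordán and S. Tanigawa. Combinatorial conditions for the unique completability of low-rank matrices. *SIAM J. Discrete Math.*, 2014.

[4] T. Jordán. Extremal problems and results in combinatorial rigidity. *Proc. Hungarian–Japanese Symposium on Discrete Mathematics and Its Applications*, 2017.

[5] S. Tanigawa. Sufficient conditions for the global rigidity of graphs. *J. Combin. Theory Ser. B*, 2015.

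[6] E. Arias-Castro and S. Vishwanath. Stability of sequential lateration and of stress minimization in the presence of noise. arXiv:2310.10900.

[7] B. D. O. Anderson, I. Shames, G. Mao and B. Fidan. Formal theory of noisy sensor network localization. *SIAM J. Discrete Math.*, 2010.

[8] P. Breiding, F. Gesmundo, M. Michałek and N. Vannieuwenhoven. Algebraic compressed sensing. arXiv:2108.13208.

[9] A. Chang, L. Zheng and G. I. Allen. Low-rank covariance completion for graph quilting with applications to functional connectivity. arXiv:2209.08273.

[10] R. Zheng and M. Tang. Chain-linked multiple matrix integration via embedding alignment. arXiv:2412.02791.

[11] S. Bhojanapalli and P. Jain. Universal matrix completion. *ICML*, 2014.

[12] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.

[13] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

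[14] W. Whiteley. Cones, infinity and 1-story buildings. *Structural Topology*, 1983.

[15] S. Villányi. Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$. *J. Combin. Theory Ser. B*, 2025.

[16] R. Connelly. Generic global rigidity. *Discrete Comput. Geom.*, 2005.

[17] R. Connelly and W. Whiteley. Global rigidity: the effect of coning. *Discrete Comput. Geom.*, 2010.

# Appendix

Set $G=(n/(\sigma\gamma))^{c_0r^2}$ for a sufficiently large absolute constant $c_0$. In particular, $G\ge(9/\sigma)^r$ and $G\ge100n^2/\gamma$.

Given $Y\in\mathbb R^{n\times r}$, call a set $\rho$ *$\delta$-accurate* if $|y_i^Ty_j-A_{ij}|\le\delta$ for all $i,j\in\rho$.

## A Proofs of the Main Results

### A.1 Proof of Theorem 1

Let $H$ have $m$ vertices. By F1, $J_H$ has a nonzero polynomial minor $P$ of order $p_{r+1}(m)$. Each variable occurs in at most $D+1$ rows, so $P$ has degree at most $D+1$ in it. Hence $P$ is nonzero at some matrix whose rows lie in $\{1,\dots,D+2\}^{r+1}$.

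Color each vertex by its row in this matrix, and refine by a proper $(D+1)$-coloring of $H$. This gives at most $(D+2)^{r+2}$ independent classes.

Let $S$ be a nonempty subset of a class with common row $z\ne0$. Setting the rows in $S$ equal to $z$ leaves $P$ nonzero as a polynomial in the other rows. For invertible $M$ we have $\Phi(XM,UM^{-T})=\Phi(X,U)$, so we may change coordinates to make $z=e_{r+1}$. Thus $J_H(\tilde X)$ has rank $p_{r+1}(m)$ when the rows in $S$ equal $e_{r+1}$ and the others are generic. By F1, its kernel equals that of $\Phi(\tilde X,\cdot)$.

Let $X$ consist of the first $r$ coordinates of the rows outside $S$, and suppose $J_{H-S}(X)U=0$. Extend $U$ to $\tilde U$ by a zero last column and zero rows on $S$. Then $\Phi(\tilde X,\tilde U)$ vanishes in the rows and columns of $S$, and equals $\Phi(X,U)$ elsewhere. Therefore $J_H(\tilde X)\tilde U=0$, which forces $\Phi(X,U)=0$. $\square$

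### A.2 Proof of Theorem 2

**Parameters.** In case (i) we may assume $\Delta\le n$, since the edges of a connected pattern can always serve as its blocks. Put
$$d=D=2r\Delta,\qquad q=(D+2)^{r+2},\qquad \eta=\frac1{4q\Delta(r+1)^2},$$
and take $a=O(D^2)$ from Lemma 6(b). In case (ii), put
$$d=r,\qquad q=(r+1)^3,\qquad\eta=\frac1{2q},\qquad a=2r.$$
Take $b$ from Lemma 7 and $\Lambda$ from Lemma 8. Define
$$T=\lceil4q\log n\rceil+1,\quad K_0=(G^b\Lambda)^{2T},\quad \epsilon_0=K_0^{-3},\quad\delta_j=(G^b\Lambda)^j\epsilon_0.$$

With probability at least $1-\gamma$, Lemma 6(a) holds, Lemma 6(b) holds in case (i), and there is no $\delta_j$-violation, as defined before Lemma 8, for $0\le j<\min(T,n^2)$. This event does not refer to a particular pattern. The rest of the proof is deterministic.

Write $\hat A=YY^T$ with $Y\in\mathbb R^{n\times r}$. We first prove, for all $\Omega\in\mathcal P$ and all $Y$, that
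$$\|YY^T-A\|_\Omega\le\epsilon_0\quad\Longrightarrow\quad\|YY^T-A\|_\infty\le K_0\epsilon_0.\tag{3}$$
All tolerances used below are at most $K_0\epsilon_0\le G^{-4}$, so Lemma 7 applies.

**Case (i).** Suppose that at round $j$ we have $k\ge2$ blocks that cover $[n]$, satisfy B2 and B3, and are $\delta_j$-accurate. We construct such a family of $k'$ blocks that are $\delta_{j+1}$-accurate, with
$$k'-1\le\Big(1-\frac1{2q}\Big)(k-1).\tag{4}$$

*Step 1: pass to a small graph.* Take a generic $X\in\mathbb R^{n\times(r+1)}$. Consider the equations
$$(R_l-R_{l'})x_v=0,\qquad v\in\rho_l\cap\rho_{l'},$$
in skew-symmetric matrices $R_1,\dots,R_k$. There are $k\binom{r+1}2$ unknowns, so at most that many triples $(v,l,l')$ imply all the equations.

For each selected triple, put $v$ into subsets $\beta_l\subseteq\rho_l$ and $\beta_{l'}\subseteq\rho_{l'}$. Enlarge each $\beta_l$, if necessary, to have $\min(|\rho_l|,r+1)$ elements. The union $V$ of these subsets has size $m$ with
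$$r+1\le m\le k(r+1)^2.$$
Order each $\beta_l$, and join elements at most $r$ positions apart. The resulting graph $H$ has maximum degree at most $D$, and $\|YY^T-A\|_H\le\delta_j$.

This graph is $(r+1)$-rigid. On each $\beta_l$ it contains a complete graph or a spanning lateration graph. By F1 and F2, an element of $\ker J_H$ therefore has the form $u_v=R_lx_v$ on $\beta_l$. The matrices $R_l$ satisfy the selected equations, hence all of them. They extend $U$ to a kernel element for the whole pattern, and B2 gives $\Phi=0$.

*Step 2: most neighborhoods are accurate.* Call $v\in V$ *good* if $N(v)$ is $\Lambda\delta_j$-accurate, and *bad* otherwise. Partition $V$ by Theorem 1.

Suppose at least $(k-1)/(2\Delta)$ vertices are bad. Then one class contains a set $S$ of at least $\eta m$ bad vertices. By Theorem 1, F3 and Lemma 6(b), the triple $(H,S,Y)$ is a $\delta_j$-violation. So fewer than $(k-1)/(2\Delta)$ vertices are bad.

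*Step 3: merge blocks.* For $W\subseteq V$, let $\Gamma(W)$ be the graph on $[k]$ joining $l,l'$ when $\beta_l\cap\beta_{l'}\cap W\ne\emptyset$. Let $g(W)$ be $k$ minus its number of components.

The function $g$ is subadditive and $g(\{v\})\le\Delta$. Also $g(V)=k-1$, since $H$ is connected. The good vertices therefore have $g\ge(k-1)/2$. Some class contains a set $W$ of good vertices with $g(W)\ge(k-1)/(2q)$.

Merge the blocks in each component of $\Gamma(W)$. This gives (4) and preserves B2 and B3. To check accuracy, consider a component containing at least two blocks. For $v\in W$, the set $N[v]$ is $\Lambda\delta_j$-accurate. Blocks in the component are of two kinds.

- If $|\rho_l|\le r+1$, then $\rho_l=\beta_l$ is a clique of $H$. It contains exactly one $v\in W$, because $W$ is independent, and it lies inside $N[v]$.
- If $|\rho_l|>r+1$, then $\rho_l$ shares at least $r$ elements with $N[v]$ for each $v\in W\cap\beta_l$.

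Take the blocks of the second kind, together with the sets $N[v]$ for $v\in W\cap\beta_l$, with $l$ ranging over the component. These sets cover the merged block. They are connected through overlaps of size at least $r$, since a block of the first kind never links distinct vertices of $W$. Lemma 7(b) shows that the merged block is $\delta_{j+1}$-accurate.

Initially $k\le n\Delta\le n^2$. By (4), one block remains after at most $\min(T,n^2)$ rounds. This proves (3).

**Case (ii).** Start with a spanning lateration graph in $\Omega$. At round $j$, suppose $H$ is a lateration graph on $m\ge r+2$ vertices with $\|YY^T-A\|_H\le\delta_j$.

Among its last $m-r$ vertices, say that two *conflict* if they lie in a common set $B(w)\cup\{w\}$. The conflict graph has average degree at most $r(r+1)$. Turán's theorem gives a conflict-free set $S_0$ with
$$|S_0|\ge\frac{m-r}{r^2+r+1}\ge\frac mq.$$
This set is independent in $H$.

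For $S\subseteq S_0$, we exhibit a large minor of $J_{H-S}(C)$. Keep all entries on the first $r$ vertices, whose set we call $I_0$. For each later $w\notin S$, keep its diagonal entry and $r-1$ edges to $B(w)\setminus S$. The resulting matrix is block triangular.

By Lemma 6(a), the block of each later vertex has absolute determinant at least $G^{-r}$. The first block is $U\mapsto\Phi(C_{I_0},U)$. It has the right inverse $M\mapsto MC_{I_0}^{-T}/2$, of norm at most $G$. By Cauchy–Binet, it has a maximal minor of absolute value at least $G^{-2r^2}$. Altogether, we obtain a minor of order $p_r(m-|S|)$ and absolute value at least $G^{-2rm}$.

Since there is no $\delta_j$-violation, at least half the vertices of $S_0$ have $\Lambda\delta_j$-accurate neighborhoods. Delete these vertices. If a remaining $w$ loses $v\in B(w)$, replace $v$ by an element of $B(v)\setminus B(w)$. Such an element exists because $|B(w)\setminus\{v\}|=r-1$. It precedes $w$ and is not in $S_0$.

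Each $w$ needs at most one replacement, and the new edge lies within $N(v)$. We obtain a lateration graph on at most $(1-1/(2q))m$ vertices, with error at most $\delta_{j+1}$ on its entries.

After at most $\min(T,n)$ rounds, the graph has at most $r+1$ vertices and is complete. Its vertex set is $\delta_T$-accurate. Now restore the deleted vertices, one round at a time in reverse order. If the current set is $\delta$-accurate with $\delta\ge\delta_T$, so is $B(v)\cup\{v\}$ for every vertex $v$ being restored. By Lemma 7(b), each restored round costs a factor $G^b$. This proves (3).

**All noise levels.** Put $\epsilon=\|\hat A-A\|_\Omega$ and $E=\|\hat A-A\|_\infty$.

Suppose $\epsilon>\epsilon_0$. The diagonal is observed and $\hat A$ is SPSD, so $\|\hat A\|_\infty\le r+\epsilon$. Hence $E\le2r+\epsilon\le K_0^4\epsilon$.

Suppose instead that $\epsilon\le\epsilon_0$ and, for a contradiction, that $E>4K_0\epsilon$. By (3), $E\le K_0\epsilon_0$. Lemma 7(a) lets us choose the factor $Y=C+U$ with $|u_i|\le G^bE$ for all $i$. Set $\tau=2K_0\epsilon_0/E\ge2$ and $Y'=C+\tau U$. Then
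$$Y'Y'^T-A=\tau(\hat A-A)+(\tau^2-\tau)UU^T.$$
Every entry of the last term has absolute value at most $4G^{2b}K_0^2\epsilon_0^2\le\epsilon_0/2$. Consequently,
$$\|Y'Y'^T-A\|_\Omega\le\epsilon_0,\qquad \|Y'Y'^T-A\|_\infty\ge2K_0\epsilon_0-\epsilon_0/2>K_0\epsilon_0.$$
This contradicts (3).

Thus (2) holds with $K=K_0^4$. Finally,
$$\log K=O\!\left(\frac{q(a+d)r^2}{\eta}\,\log n\,\log\frac n{\sigma\gamma}\right),$$
which gives the stated values of $c$. $\square$

### A.3 Proof of Theorem 4

In each part we construct $U$ for which $\|\Phi(C,U)\|_\infty$ is bounded below and $\|\Phi(C,U)\|_\Omega$ is very small. The result then follows by taking $\hat A=(C+\tau U)(C+\tau U)^T$ with $\tau>0$ sufficiently small. Say that a row has *type $j$* if it is within distance $\theta$ of $e_j/2$.

**(a)** Let $\theta=n^{-1/(4r)}$. With probability tending to one, there are at least $\sqrt n$ rows of each of the types $1,2,3$.

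Take a complete $r$-ary tree of depth $L=\lfloor\log n/(2\log r)\rfloor-1$. It has fewer than $\sqrt n$ nodes. Assign distinct rows to the nodes, with type congruent to depth modulo 3.

Each internal node and its children form a block. One further block contains the leaves and all unused rows. List this block first, followed by the others from the bottom of the tree upward. Then B1, and hence B2, holds. Each index lies in at most two blocks.

Assign a skew-symmetric matrix $R_v$ to each internal node. At the root use $e_1e_3^T-e_3e_1^T$. For an internal child $w$ of $v$, set
$$R_w=R_v-(I-P_w)R_v(I-P_w),$$
where $P_w$ is the orthogonal projection onto the line spanned by $c_w$. Since $R_wc_w=R_vc_w$, we can consistently define $u_i=R_vc_i$ throughout the block of $v$. Put $u_i=0$ on unused rows. Then $\Phi(C,U)$ vanishes on every tree block.

The map $R_v\mapsto R_w$ is an orthogonal projection that depends smoothly on $c_w$. At $c_w=e_j/2$, it keeps only row and column $j$. The product of these three projections for $j=1,2,3$ is zero. Thus every three levels shrink the Frobenius norm by a factor $O_r(\theta)$, and
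$$\|\Phi(C,U)\|_\Omega\le O_r(1)\,\big(O_r(\theta)\big)^{\lfloor(L-1)/3\rfloor}.$$
The entry between the root and an unused row of type 1 is $1/4+O(\theta)$. This proves (a).

**(b)** Take $\theta$ to be a sufficiently small constant depending on $r$. With probability tending to one, each type $1,\dots,r$ occurs in a positive fraction of the rows. We can therefore make the following choices, using distinct rows, with $L$ proportional to $n$.

For $1\le t\le2L-1$, let $j(t)\in\{1,2,3\}$ be congruent to $\min(t,2L-t)$ modulo 3. Arithmetic on these three types is cyclic. Choose a row $v_t$ of type $j(t)$. Give it $r-2$ private *anchors*, one of type $j(t)-1$ and one of each type $4,\dots,r$. Choose two further rows $v_0,v_{2L}$.

One base block contains all rows except $v_1,\dots,v_{2L-1}$. The other blocks are the pairs $\{v_t,v_{t+1}\}$ and the pairs joining each $v_t$ to its anchors. Each index lies in at most $r$ blocks.

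For uniqueness, start with the base clique and join $v_1$ to $v_0$, $v_{2L}$ and its anchors. This graph is generically globally rigid in $\mathbb R^{r-1}$. Successively replace the edge $v_tv_{2L}$ by a new vertex $v_{t+1}$ joined to both endpoints and to its anchors. Each step is a 1-extension, which preserves generic global rigidity ([16]; see [5, Theorem 1.3]). Generic global rigidity in $\mathbb R^{r-1}$ is equivalent to that on the sphere $S^{r-1}$ [17]. Since the diagonal is observed, almost every $A$ is determined by this pattern. There are finitely many patterns, so this remains true when the pattern is chosen after $C$.

Let $w_t$ be a unit vector orthogonal to $c_{v_t}$ and to the rows of its anchors. We may take $w_t=e_{j(t)+1}+O_r(\theta)$. Put $u_{v_t}=\alpha_tw_t$ with $\alpha_L=1$, and put $U=0$ on the base. For $1\le t<L$, choose $\alpha_t$ so that
$$\alpha_t\,w_t^Tc_{v_{t+1}}+\alpha_{t+1}\,w_{t+1}^Tc_{v_t}=0.$$
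The two inner products are $1/2+O_r(\theta)$ and $O_r(\theta)$, so $|\alpha_t|\le|\alpha_{t+1}|/2$. Treat $t>L$ symmetrically.

The only observed entries of $\Phi(C,U)$ that can be nonzero are the two end edges, which have size $O_r(2^{-L})$. The entry between $v_L$ and a base row of type $j(L)+1$ is at least $1/4$. This proves (b). $\square$

## B Technical Results

We assume B4 throughout. The first lemma is a standard consequence of Mahler's coefficient inequality.

**Lemma 5.** *Let $P$ be a polynomial in $M$ entries of $C$, of degree at most $d\ge1$ in each. If some coefficient has absolute value at least $h>0$, then for $s>0$,*
$$\Pr(|P|\le sh)\le(9/\sigma)^M s^{1/(2d)}.$$

*Proof.* For an entry $x$ and any $z\in\mathbb C$,
$$\mathbb E\left(\frac{\max(1,|z|)}{|x-z|}\right)^{1/2}\le\frac6\sigma.$$
Indeed, the ratio is at most 2 if $|z|\ge2$. Otherwise use $\int_{-1}^1|x-z|^{-1/2}dx\le4$.

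Every coefficient of a univariate polynomial $P=\alpha\prod_i(x-z_i)$ of degree at most $d$ is bounded by $2^d|\alpha|\prod_i\max(1,|z_i|)$. Hölder's inequality gives
$$\mathbb E|P|^{-1/(2d)}\le(9/\sigma)\,h^{-1/(2d)}.$$
Apply this one variable at a time, following the exponents of the chosen monomial. Markov's inequality finishes the proof. $\square$

**Lemma 6.** *Each statement below holds with probability at least $1-\gamma/3$.*

*(a) Every $r$-subset $I\subseteq[n]$ satisfies $s_{\min}(C_I)\ge1/G$.*

*(b) For a given $D\ge r$ and a suitable $a=O(D^2)$, every $r$-rigid graph $H$ on $m\ge r$ vertices of $[n]$, with maximum degree at most $D$, has a minor of $J_H(C)$ of order $p_r(m)$ and absolute value at least $G^{-am}$.*

*Proof.* (a) Since $\|C_I\|\le r$, failure for $I$ implies $|\det C_I|\le r^r/G$. By Lemma 5, the total failure probability is at most $n^r(9/\sigma)^{r^2}(r^r/G)^{1/2}$. This is at most $\gamma/3$ when $c_0$ is large.

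(b) For each graph, fix a nonzero polynomial minor of that order. It has integer coefficients and degree at most $D+1$ in each of $rm$ variables. By Lemma 5, it is too small with probability at most $G^{m-am/(2D+2)}$. There are at most $(n+1)^{(D+1)m}$ graphs for each $m$. A sufficiently large $a=O(D^2)$ makes the total at most $\sum_{m\ge1}G^{-2m}\le\gamma/3$. $\square$

**Lemma 7.** *Suppose the conclusion of Lemma 6(a) holds and $\delta\le G^{-4}$. There is an absolute constant $b\ge1$ with the following properties.*

*(a) If $\rho$ is $\delta$-accurate and $|\rho|\ge r$, some orthogonal $Q$ satisfies $|y_i-Qc_i|\le G^b\delta$ for all $i\in\rho$.*

*(b) If at most $2n^2$ sets are $\delta$-accurate and are connected through overlaps of size at least $r$, their union is $G^b\delta$-accurate.*

*Proof.* (a) Choose an $r$-subset $I\subseteq\rho$ and put $M=C_I^{-1}Y_I$. Then
$$\|MM^T-\mathrm{Id}\|=\|C_I^{-1}(Y_IY_I^T-C_IC_I^T)C_I^{-T}\|\le G^3\delta\le\tfrac12.$$
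Thus $M$ is within $G^3\delta$ of an orthogonal matrix, and $\|Y_I^{-1}\|\le2G$. For $i\in\rho$,
$$Y_I(y_i-M^Tc_i)=(Y_Iy_i-C_Ic_i)-C_I(MM^T-\mathrm{Id})c_i.$$
The right side has length at most $G^{O(1)}\delta$, which proves (a).

(b) Apply (a) to each set. If two sets share an $r$-subset $I$, their orthogonal matrices satisfy $\|(Q-Q')C_I^T\|\le G^{O(1)}\delta$. Hence $\|Q-Q'\|\le G^{O(1)}\delta$. Summing along paths shows that one orthogonal matrix approximates all rows in the union to within $G^{O(1)}\delta$. These rows have length at most $\sqrt{r+1}$, so (b) follows after increasing $b$. $\square$

For the last lemma, fix $a\ge1$, $d\ge r$, $0<\eta\le1$ and $\Lambda\ge1$. A *$\delta$-violation* is a triple $(H,S,Y)$ such that:

1. $H$ is a graph on $m\ge1$ vertices of $[n]$ with at most $dm$ edges. The set $S$ is independent, has at least $\eta m$ vertices, and each of them has degree at least $r$.
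2. $J_{H-S}(C)$ has a minor of order $p_r(m-|S|)$ and absolute value at least $G^{-am}$.
3. $\|YY^T-A\|_H\le\delta$.
4. For every $v\in S$, the set $N(v)$ is not $\Lambda\delta$-accurate.

**Lemma 8.** *There is $\Lambda=G^{O((a+d)/\eta)}$ such that, for every $\delta\in(0,1]$, the probability that the conclusion of Lemma 6(a) holds and a $\delta$-violation exists is at most $G^{-2}$.*

*Proof.* In a violation, each $N(v)$ with $v\in S$ contains an $r$-subset $I_v$ that is not $\Lambda\delta$-accurate. Here we use $r\ge2$. Fix $H$, $S$, these subsets, and the rows and columns of the minor. For a given $m$, there are $G^{O(dm)}$ choices.

Let $W=V(H)\setminus S$ and $p=p_r(|W|)$. Since $S$ is independent, every $I_v$ lies in $W$.

*Discretization.* The rows of $Y$ on $V(H)$ have length at most $\sqrt{r+1}$. Apply an orthogonal transformation so that the first $r$ rows in $W$ form a lower triangular matrix. Then $Y_W$ has $p$ free coordinates. Round them toward zero to multiples of $\delta$, obtaining $Z$.

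The matrix $Z$ belongs to a fixed set of size at most $(G/\delta)^p$. After replacing $Y_W$ by $Z$, the errors on $H$ are at most $G\delta$. Provided $\Lambda\ge2G$, we also have
$$\|Z_{I_v}Z_{I_v}^T-C_{I_v}C_{I_v}^T\|_\infty\ge\Lambda\delta/2\qquad(v\in S).\tag{5}$$
The left side is at most $2r+1$, so we may assume $\delta\le G/\Lambda$. Now fix $Z$.

*The rows in $W$.* Condition on the entries of $C_W$ outside the $p$ selected columns of the Jacobian. The map from the remaining entries to the $p$ selected entries of $A$ has degree at most two, and its Jacobian determinant is the selected minor.

By Bézout's theorem, each value has at most $2^p$ nonsingular preimages. The area formula therefore bounds the probability that the minor has absolute value at least $G^{-am}$ and $\|ZZ^T-C_WC_W^T\|_{H-S}\le G\delta$ by
$$\sigma^{-p}\,2^p\,G^{am}(2G\delta)^p.\tag{6}$$

*The rows in $S$.* Condition on a value of $C_W$ satisfying (5) and $s_{\min}(C_{I_v})\ge1/G$ for all $v\in S$. Fix $v$ and write $I=I_v$. A violation requires a vector $y$ with
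$$|y|^2\le r+1,\qquad\|Z_Iy-C_Ic_v\|_\infty\le G\delta,\qquad\big||y|^2-|c_v|^2\big|\le\delta.\tag{7}$$
We claim that such a vector exists with probability at most $G^{O(1)}\Lambda^{-1/8}$.

First suppose $s_{\min}(Z_I)\le\Lambda^{-1/2}$. Choose a unit vector $w$ with $|Z_I^Tw|\le\Lambda^{-1/2}$. Then (7) implies
$$|w^TC_Ic_v|\le G^{O(1)}\Lambda^{-1/2}.$$
This linear form in $c_v$ has a coefficient of absolute value at least $1/(G\sqrt r)$. Lemma 5 proves the claim in this case.

Otherwise, put $M=Z_I^{-1}C_I$. For $\Lambda\ge G^6$, (7) gives $|y-Mc_v|\le G^2\delta\Lambda^{1/2}\le1$. Hence
$$|c_v^T(M^TM-\mathrm{Id})c_v|\le G^{O(1)}\delta\Lambda^{1/2}.$$
On the other hand, $C_IC_I^T-Z_IZ_I^T=Z_I(MM^T-\mathrm{Id})Z_I^T$. By (5),
$$\|M^TM-\mathrm{Id}\|=\|MM^T-\mathrm{Id}\|\ge G^{-O(1)}\Lambda\delta.$$
The quadratic form thus has a coefficient of absolute value at least $G^{-O(1)}\Lambda\delta$. Lemma 5, with degree two, proves the claim.

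*The union bound.* Given $C_W$ and $Z$, the events (7) are independent for different $v\in S$. Multiply their probabilities by (6), and sum over $Z$ and the combinatorial choices. The factors $\delta^p$ and $\delta^{-p}$ cancel. Since $p\le dm$, the total for graphs on $m$ vertices is at most
$$G^{O((a+d)m)}\Lambda^{-\eta m/8}.$$
Take $\Lambda=G^{c_1(a+d)/\eta}$ with $c_1$ a sufficiently large absolute constant. The total is then at most $G^{-3m}$, and summing over $m$ gives at most $G^{-2}$. $\square$
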